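\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\R}{\mathbb R}\newcommand{\T}{\mathbb T}
\newcommand{\cD}{\mathcal D}\newcommand{\cC}{\mathcal C}\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}\newcommand{\cK}{\mathcal K}\newcommand{\D}{\mathrm D}
\newcommand{\eps}{\varepsilon}\renewcommand{\theta}{\vartheta}
\newcommand{\norm}[1]{\lVert #1\rVert}\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\scapro}[2]{\langle #1,#2\rangle}\newcommand{\sy}{\rightsquigarrow}
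\DeclareMathOperator{\Id}{Id}\DeclareMathOperator{\trace}{trace}\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\Re}{\operatorname{Re}}

\title{Exact information bounds and efficient estimation\\ for nonlinear parabolic SPDEs observed under noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonlinear parabolic stochastic partial differential equations (SPDEs) with additive noise on the torus. The solution is observed on a fixed time interval in space-time white noise of small intensity. The drift is a finite linear combination of known smooth nonlinear terms, and the diffusivity may depend on the state. We assume that the solution is continuous and does not explode, and that the coefficients are identifiable. We prove local asymptotic mixed normality with an explicit, generally random, Fisher information, and construct an estimator that attains the local asymptotic minimax bound. The unknown coefficients may belong to diffusion and transport terms in any dimension and to source terms in dimension at least three. The information equals that of the Gaussian model obtained by linearising along the hidden path and freezing the coefficients. Examples include Burgers' equation with space-time white noise and the two-dimensional Navier--Stokes equations with coloured noise. The main tool is a Poincar\'e inequality for the conditional law of the hidden path, restricted to a ball of probability close to one.
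\end{abstract}

\section{Introduction}

Stochastic models of fluids, populations and chemical concentrations are usually nonlinear, and their states are measured with error. A typical example is
\begin{equation}\label{EqIntro}
dX_t=\big(\Delta\Phi_\theta(X_t)+\nabla\cdot g_\theta(X_t)+f_\theta(X_t)\big)dt+(\Id-\Delta)^{-\beta}dW_t
\end{equation}
on the $d$-dimensional torus, with observations
\begin{equation}\label{EqIntroY}
dY_t=X_t\,dt+\eps\,dV_t,\qquad t\in[0,T].
\end{equation}
Here $W$ and $V$ are independent cylindrical Brownian motions and $a=\Phi_\theta'(X)$ is a state-dependent diffusivity. We ask how much information $Y$ carries about $\theta$ as $\eps\to0$, and whether an estimator can extract all of it.

For linear equations, \citet{PR25} bound the Hellinger distance between the Gaussian observation laws. For a real parameter and commuting generators they obtain minimax rates, which depend on the order of the term carrying the parameter. They also give nonparametric lower bounds, and \citet{PR24} estimate a space-dependent diffusivity. Nonlinear SPDEs have mostly been studied without measurement noise. Following the spectral theory of \citet{HR95}, diffusivities in semilinear equations are estimated by \citet{CGH11}, \citet{PS20} and \citet{ACP23}, who split off a linear part of the solution. \citet{GCZ26} estimate diffusion and reaction jointly under conditions on the bias caused by unobserved modes. \citet{GR23} treat reaction terms under small diffusivity, where the likelihood is explicit. For efficiency in finite-dimensional hidden models see, for instance, \citet{GJ01} and \citet{GG26}. We are not aware of a sharp information bound for a nonlinear model of the form \eqref{EqIntro}, \eqref{EqIntroY}.

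Our main result, Theorem \ref{ThmMain}, gives this bound together with an estimator attaining it. We assume that the drift is smooth, parabolic and linear in $\theta\in\R^p$, that $\theta$ is identifiable, and that the solution starts at zero and does not explode. The noise index may be any $\beta\ge0$ with $\beta>(d-2)/4$, which is the condition for the linear equation to have function-valued solutions. The experiment is then locally asymptotically mixed normal (LAMN). To compute its information, linearise the equation at $X(t,x)$, take the Whittle information of the resulting stationary Gaussian field under noise, and integrate over $(t,x)$. Table \ref{Tab} shows the result for \eqref{EqIntro}. The rates of \citet{PR25} thus persist for nonlinear terms, hold jointly, and come with exact constants. Systems and incompressible flows are covered as well. Source coefficients must be known when $d\le2$; there, even the linear model has no polynomial rate in $\eps$.

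\begin{table}\centering
\begin{tabular}{|l|l|l|}\hline
term with parameter $\theta$ & rate $\eps^\nu$ & Fisher information\\\hline
$\theta\,\Delta f(X)$ & $\nu=(d+2)/(4+4\beta)$ & $C_2\iint f'(X)^2a^{-1-2\nu}dx\,dt$\\
$\theta\,\nabla\cdot f(X)$ & $\nu=d/(4+4\beta)$ & $C_1\iint\abs{f'(X)}^2a^{-1-2\nu}dx\,dt$\\
$\theta f(X)$, $d\ge3$ & $\nu=(d-2)/(4+4\beta)$ & $C_0\iint f'(X)^2a^{-1-2\nu}dx\,dt$\\\hline
\end{tabular}
\caption{Optimal rates and information for scalar equations with diffusivity $a=\Phi_\theta'(X)$ under Assumption \ref{Ass}. The constants are given in \eqref{EqConst}.}\label{Tab}
\end{table}

There are two obstacles. First, the laws of $X$ are typically mutually singular and the laws of $Y$ are not Gaussian, so neither Girsanov's formula for $X$ nor covariance operators describe the likelihood. Second, the data resolve $X$ down to the length $\ell=\eps^{1/(2+2\beta)}$. Freezing the coefficients on this scale causes relative errors of order $\ell$ or larger, whereas the diffusivity has to be found with precision $\ell^{(d+2)/2}$. Bounding the size of the nonlinear remainder therefore does not suffice.

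We never expand this remainder. In Section \ref{SecComplete} we subtract from $X$ its short-time nonlinear response. The remaining process $U$, together with $Y$, has an explicit likelihood. In Section \ref{SecLC} we show that the law of $U$ given the low spatial frequencies of $Y$ is strongly log-concave on a ball that carries almost all its mass. The resulting Poincar\'e inequality reduces statements about fluctuations to laws of large numbers for gradients, and for these, frozen coefficients are accurate enough. This identifies the score of $Y$ in Section \ref{SecScore}. In Section \ref{SecEst} we average a quadratic form in the hidden noises over the conditional law, which gives an efficient estimating equation. We make no claim about its computational cost. Section \ref{SecEx} contains examples. Notation and analytic estimates are collected in the appendices.

Several ingredients have predecessors. Treating large scales by a change of measure and small scales by contraction is familiar from the ergodic theory of fluids \citep{EMS01}. Local log-concavity of posterior laws is used by \citet{NW24} for a deterministic inverse problem, and Poincar\'e inequalities for filters appear in \citet{PRS21}. The calculus of Section \ref{SecScore} is in the spirit of \citet{Ta90}.

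\section{Nonlinear evolution equations under noise}

Fix $T>0$ and let $\T^d=(\R/\mathbb Z)^d$, $\cD=[0,T]\times\T^d$. Let $H=\Pi L^2(\T^d;\R^n)$, where $\Pi$ is the identity or, for $n=d\ge2$, the Leray projection onto divergence-free fields. With independent cylindrical Brownian motions $W,V$ on $H$ and $B=(\Id-\Delta)^{-\beta}$ we observe \eqref{EqIntroY}, where
\begin{equation}\label{EqX}
dX_t=A_\theta(X_t)\,dt+B\,dW_t,\quad X_0=0,\qquad A_\theta(u)=\sum_{i=1}^{\bar p}\theta_iM_if_i(u).
\end{equation}
The parameter $\theta=(\theta_1,\dots,\theta_p)$ lies in a compact convex set $\Theta\subseteq\R^p$ with non-empty interior. Everything else, including $\theta_{p+1},\dots,\theta_{\bar p}$, is known. All solutions $X=X^\theta$ are driven by the same $W$. We write $\PP_\theta$ for laws under $\theta$ and $\PP^Y_\theta$ for the law of $Y$.

\begin{assumption}\label{Ass}\
\begin{enumerate}
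\item[(a)] $\beta\ge0$ and $\alpha:=1+2\beta-d/2>0$.
\item[(b)] Each $f_i:\R^n\to\R^{n_i}$ is smooth, and $M_i$ has an order $m_i\in[0,2]$. If $m_i<2$, then $M_i=\Pi M_i$ is a real Fourier multiplier whose matrix symbol $M_i(\xi)$ is smooth and positively homogeneous of degree $m_i$ for $\xi\ne0$. If $m_i=2$, then $M_i=\Delta$ and $f_i$ acts componentwise; for $\Pi\neq\Id$ it is a multiple of the identity. The diagonal matrix $a_\theta(u)=\sum_{m_i=2}\theta_if_i'(u)$ is positive definite for all $\theta\in\Theta$ and $u\in\R^n$.
\item[(c)] $\nu_i:=(d+2m_i-2)/(4+4\beta)>0$ for $i\le p$.
\item[(d)] For each $\theta\in\Theta$ there is an adapted distributional solution $X^\theta\in C(\cD)$, and $\sup_\theta\PP(\norm{X^\theta}_\infty>C)\to0$ as $C\to\infty$.
\item[(e)] For each $\theta\in\Theta$, almost surely for all $t>0$, the functions $(z,\xi)\mapsto M_i(\xi)f_i'(X^\theta(z))\Pi(\xi)$, $i\le p$, are linearly independent on $[0,t]\times\T^d\times(\R^d\setminus\{0\})$.
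\end{enumerate}
\end{assumption}

Let $\mu=(2\pi)^{-d-1}dz\,d\omega\,d\xi$ on $\cD\times\R\times\R^d$. For $\theta\in\Theta$ and $x\in C(\cD)$ put
\begin{equation}\label{EqSymbols}
\begin{gathered}
L=i\omega+\abs\xi^2a_\theta(x(z)),\qquad s=\abs\xi^{-2\beta}L^{-1},\qquad \dot s_i=L^{-1}M_i(\xi)f_i'(x(z))s,\\
Q=\Id+ss^*,\qquad \dot Q_i=\dot s_is^*+s\dot s_i^*,\qquad
J_{ij}(\theta,x)=\frac12\int\trace\big(Q^{-1}\dot Q_iQ^{-1}\dot Q_j\big)\,d\mu .
\end{gathered}
\end{equation}
Here and below, $\mathbb C^n$ is replaced by the range of $\Pi(\xi)$ if $\Pi\ne\Id$. The matrix $Q$ is the rescaled spectral density of the data in the frozen model. We have
\[\abs{Q^{-1/2}\dot Q_iQ^{-1/2}}\lesssim\abs\xi^{m_i}\abs L^{-1}(1+\abs\xi^{4\beta}\abs L^2)^{-1},\]
which is square integrable by (a) and (c). So $J$ is finite and continuous on $\Theta\times C(\cD)$.

Moreover, $J(\theta,X^\theta)$ is almost surely positive definite. Indeed, let $\dot A=\sum w_iM_if_i'$ and suppose $\sum w_i\dot Q_i=0$. Then $\dot A^*L+L^*\dot A=0$ for all $\omega$. Hence $\dot A=\dot A^*$ and $\dot Aa_\theta+a_\theta\dot A=0$. This forces $\dot A=0$, and $w=0$ by (e).

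Put $v=\operatorname{diag}(v_1,\dots,v_p)$ with $v_i=\eps^{\nu_i}$.

\begin{theorem}\label{ThmMain}
Grant Assumption \ref{Ass}. There are statistics $\hat\theta_\eps$ and $\hat J_\eps$, based on $Y$, with the following properties. Let $\theta_\eps\to\theta_0\in\operatorname{int}\Theta$ as $\eps\to0$, let $J=J(\theta_0,X^{\theta_0})$, and let $\mathcal N$ be a standard normal vector independent of $X^{\theta_0}$. Put $\hat w_\eps=v^{-1}(\hat\theta_\eps-\theta_\eps)$.
\begin{enumerate}
\item[(a)] Under $\PP_{\theta_\eps}$ the triple $(X,\hat J_\eps,\hat w_\eps)$ converges in law to $(X^{\theta_0},J,J^{-1/2}\mathcal N)$.
\item[(b)] For bounded $w=w_\eps\in\R^p$,
\[\log\frac{d\PP^Y_{\theta_\eps+vw}}{d\PP^Y_{\theta_\eps}}=w^\top\hat J_\eps\hat w_\eps-\tfrac12w^\top\hat J_\eps w+o_{\PP_{\theta_\eps}}(1).\]
\end{enumerate}
In particular, the model is LAMN at $\theta_0$ with rate $v$ and information $J$.
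\end{theorem}

The local asymptotic minimax theorem for LAMN families \citep[Section 6.6]{LY00} and part (a) give the exact risk.

\begin{corollary}
Grant Assumption \ref{Ass} and let $\theta_0\in\operatorname{int}\Theta$. Let $\mathsf l:\R^p\to[0,\infty)$ be bounded and continuous with symmetric convex sublevel sets. Then all estimators $\bar\theta_\eps$ based on $Y$ satisfy
\[\lim_{C\to\infty}\liminf_{\eps\to0}\sup_{\abs{v^{-1}(\theta-\theta_0)}\le C}\E_\theta\,\mathsf l\big(v^{-1}(\bar\theta_\eps-\theta)\big)\ge\E\,\mathsf l(J^{-1/2}\mathcal N),\]
and $\hat\theta_\eps$ attains equality. Moreover, $\hat J_\eps^{1/2}v^{-1}(\hat\theta_\eps-\theta_0)$ is asymptotically standard normal under $\PP_{\theta_0}$.
\end{corollary}

Until the last step of Section \ref{SecEst} we work in the \emph{bounded case}. This means that all derivatives of positive order of the $f_i$ are bounded, that $f_i$ is bounded if $m_i<2$, and that $0<\underline a\le a_\theta\le\bar a$. Put
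\[\Delta_0=\bar a\Delta,\qquad S=(\partial_t-\Delta_0)^{-1},\qquad Z=SB\dot W,\qquad F_\theta^0(u)=\bar a^{-1}\textstyle\sum_{m_i=2}\theta_if_i(u)-u,\]
with zero initial condition in $S$. Then \eqref{EqX} reads
\begin{equation}\label{EqMild}
X=Z+S\Delta_0F^0_\theta(X)+\textstyle\sum_{m_i<2}\theta_iSM_if_i(X).
\end{equation}
The map $F_\theta^0$ has Lipschitz constant $\kappa=1-\underline a/\bar a<1$. In $L^2(\cD,e^{-Ct}dz)$, Plancherel's theorem gives $\norm{S\Delta_0}\le1$, and $\norm{SM_i}\to0$ as $C\to\infty$ if $m_i<2$. So \eqref{EqMild} is a contraction, as in \citet{CDF14}. Its solution is adapted and Lipschitz in $\theta$ in $L^2(\cD)$.

\begin{lemma}\label{LemReg}
In the bounded case there is $\sigma>0$, with $2\sigma<\alpha\wedge1$ and $2\sigma<2-m_i$ for all $m_i<2$, such that the following holds. Let $f$ be smooth with bounded derivatives of positive order, let $\psi\in C_c^\infty(\R^d\setminus\{0\})$ and put $\psi_\lambda=\psi(-i\nabla/\lambda)$. Then each moment of
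\[\norm{X}_{C^{2\sigma}},\qquad \lambda^{\alpha}\norm{\psi_\lambda f(X)},\qquad\lambda^{\alpha+\sigma}\norm{\psi_\lambda f(X)-f'(X)\psi_\lambda X}\]
is bounded uniformly in $\theta\in\Theta$ and $\lambda>0$.
\end{lemma}

\begin{proof}See Appendix \ref{AppReg}.\end{proof}

In particular, (d) is automatic in the bounded case. By interpolation, $\theta_\eps\to\theta_0$ implies $\norm{X^{\theta_\eps}-X^{\theta_0}}_\infty\to0$ in probability.

\section{A regular complete-data model}\label{SecComplete}

The resolution, the number of space-time cells and the size of $X$ on that scale are
\[\ell=\eps^{1/(2+2\beta)},\qquad N=\ell^{-d-2},\qquad\gamma=\eps\sqrt N=\ell^\alpha.\]
Write $A_\theta=\Delta_0+MF_\theta$. Here $M$ is the row with entries $\Delta_0$ and $\ell^{m_i-2}M_i$, and $F_\theta$ is the column with entries $F^0_\theta$ and $\ell^{2-m_i}\theta_if_i$, for $m_i<2$. Then
\[F_{\theta+vw}=F_\theta+N^{-1/2}\textstyle\sum_{i\le p}w_ie_i,\]
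where $e_i$ has $f_i/\bar a$ in position $0$ if $m_i=2$, has $f_i$ in position $i$ otherwise, and has zeros elsewhere.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $G$ and $G_1$ be the causal convolutions in time with
\[\chi(tB/\eps)e^{t\Delta_0}M\qquad\text{and}\qquad\chi'(tB/\eps)e^{t\Delta_0}M.\]
Let $G^0$ be the entry of $G$ in position $0$. Differentiation gives
\begin{equation}\label{EqGid}
(\partial_t-\Delta_0)G=M+\eps^{-1}BG_1.
\end{equation}
For $R\ge1$ let $P$ project onto spatial frequencies in $[-R/\ell,R/\ell]^d$. We use the columns $\cG=(-G_1,G)$ and $\cG_P=(-G_1,PG)$, and the white noise $r=(\dot W,\dot V)$.

Let $\cC$ be the Banach algebra of continuous functions on $\cD$ with finite norm
\[\norm u_\cC=\norm u_\infty+\ell^\sigma\sup_t[u(t,\cdot)]_\sigma.\]
Let $\cC_0\subseteq\cC$ be the closure of the smooth $H$-valued functions vanishing at $t=0$. From now on $\eps$ is small, and limits are taken as $\eps\to0$ for fixed $R$.

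\begin{lemma}\label{LemKernel}
Uniformly in $\theta$ the following holds.
\begin{enumerate}
\item[(a)] On $L^2(\cD)$ we have $\norm{G^0}\le1$ and $\norm\cG\lesssim1$. For $i\le p$ all moments of $\gamma^{-1}\norm{\cG e_i(X)}$ are bounded. The contribution of spatial frequencies with modulus outside $[1/(C\ell),C/\ell]$ vanishes as $\eps\to0$ and then $C\to\infty$.
\item[(b)] The operators $G,G_1,G^*,G_1^*,P$ on $\cC$ and $\eps G_1^*B^{-1}(\partial_t-\Delta_0):\cC_0\to\cC$ have norm at most $\ell^{-o(1)}$. Moreover, $\norm{\cG F_\theta(x)}_\cC\lesssim\ell^{2\sigma}(1+\norm x_{C^{2\sigma}})$.
\item[(c)] If $\norm x_{C^{2\sigma}}\le\ell^{-\sigma/2}$, then $\Id-GF_\theta'(x)$ and $\Id-F_\theta'(x)^*G^*$ have uniformly bounded inverses on $\cC$.
\item[(d)] $\E\norm{\cG_P^*r}^2\le C_RN$ and $\norm{\eps\cG_P^*r}_\cC=\mathcal O_\PP(\ell^{\alpha-o(1)})$.
\end{enumerate}
\end{lemma}

\begin{proof}See Appendix \ref{AppKernel}.\end{proof}

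By (a), $GF_\theta$ has Lipschitz constant $\kappa+o(1)$ on $L^2(\cD)$. For each $u\in L^2(\cD)$ the equation
\[x=u+GF_\theta(x)\]
thus has a unique solution $x=x_\theta(u)$, which depends causally on $u$. Put $g_\theta(u)=F_\theta(x_\theta(u))$. For $\theta'=\theta+vw$ the contraction property gives
\begin{equation}\label{EqLip}
\norm{x_{\theta'}(u')-x_\theta(u)}+\norm{\cG(g_{\theta'}(u')-g_\theta(u))}\lesssim\norm{u'-u}+N^{-1/2}\abs w\textstyle\sum_i\norm{\cG e_i(x_\theta(u))}.
\end{equation}
Our latent variable is $U=X-GF_\theta(X)$, so that $X=x_\theta(U)$. By \eqref{EqGid} we have $r=r_\theta(U)$ under $\PP_\theta$, where
\begin{equation}\label{EqRes}
r_\theta(u)=r^0(u)-\eps^{-1}\cG g_\theta(u),\qquad r^0(u)=\big(B^{-1}(\partial_t-\Delta_0)u,\ \eps^{-1}(\dot Y-u)\big).
\end{equation}
Dominated convergence shows that $\theta\mapsto x_\theta(u)$ is $C^1$ in $L^2(\cD)$. With $x=x_\theta(u)$ and $F'=F'_\theta(x)$ we obtain
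\begin{equation}\label{EqRho}
\rho_i:=-v_i\partial_{\theta_i}r_\theta(u)=\gamma^{-1}\big(\cG e_i(x)+\cG F'(\Id-GF')^{-1}Ge_i(x)\big).
\end{equation}
At $u=U$ all moments of $\norm{\rho_i}$ are bounded. Let $\PP^0$ be the law of $(U,Y)$ in the linear model $U=Z$, $dY=U\,dt+\eps\,dV$.

\begin{proposition}\label{PropGirs}
The law of $(U,Y)$ under $\PP_\theta$ is equivalent to $\PP^0$, with density
\begin{equation}\label{EqGirs}
\exp\Big(\eps^{-1}\int_0^T\scapro{\cG g_\theta(U)}{dr^0}-\tfrac12\eps^{-2}\norm{\cG g_\theta(U)}^2\Big).
\end{equation}
The Kullback--Leibler divergence between these laws at $\theta$ and $\theta+vw$ is at most $C\abs w^2$. Let $p_\theta$ be the density of $Y$ with respect to its law under $\PP^0$. Then $t\mapsto p_{\theta+tvw}$ has the $L^1$-derivative $p_\theta\,w^\top\dot l_\theta$ at $t=0$, where
\[\dot l_{\theta,i}=\E_\theta\Big[\int_0^T\scapro{\rho_i}{dr}\,\Big|\,Y\Big].\]
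\end{proposition}

\begin{proof}
Under $\PP^0$, $r^0$ is white noise. Under $\PP_\theta$ it is white noise plus the drift $\eps^{-1}\cG g_\theta(U)$. This drift is a causal functional of $r^0$ and has finite energy under both laws. Girsanov's theorem for processes of diffusion type \citep[Thm.~7.7]{LS01}, whose proof applies to cylindrical noise, gives \eqref{EqGirs}. The divergence bound follows from \eqref{EqLip} and Lemma \ref{LemKernel}(a).

Let $\mathcal L_t$ be the likelihood ratio of $(U,Y)$ between $\theta+tvw$ and $\theta$. Then $(\mathcal L_t-1)/t\to\sum w_i\int\scapro{\rho_i}{dr}$ in probability. By the divergence bound, $(\mathcal L_t^{1/2}-1)/t$ is bounded in $L^2$ and $\mathcal L_t^{1/2}+1\to2$ in $L^2$. Their product is therefore uniformly integrable, and the convergence holds in $L^1$. Now condition on $Y$.
\end{proof}

\section{Log-concavity of the conditional law}\label{SecLC}

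Let $\hat X$ be the convolution of $\dot Y$ in time with $\ell^{-2}\eta_0(\cdot/\ell^2)$, followed by $\psi_0(-i\ell\nabla)$. Here $\eta_0\in C_c^\infty(0,1)$ has integral one, and $\psi_0\in C_c^\infty((-1,1)^d)$ is real and even with $\psi_0(0)=1$. Then $\hat X\in\cC_0$ is a function of $PY$. Define
\[K=\{u\in\cC_0:\norm{u-\hat X}_\cC<\ell^\sigma\},\qquad
\cA=\big\{\norm{\hat X}_{C^{2\sigma}}\le\ell^{-\sigma/2},\ \norm{\eps\cG_P^*r^0(\hat X)}_\cC\le\ell^\sigma\big\}.\]
The noise in $\hat X$, and its images under $\ell\nabla$ and $\ell^2\partial_t$, are $\mathcal O_\PP(\ell^{\alpha-o(1)})$ in supremum norm. Lemmas \ref{LemReg} and \ref{LemKernel}(b) therefore show that $\norm{\hat X}_{C^{2\sigma}}=\mathcal O_\PP(1)$ and
\begin{equation}\label{EqGood}
\norm{\hat X-X}_\cC+\norm{U-X}_\cC=\mathcal O_\PP(\ell^{2\sigma}).
\end{equation}
Writing $r^0(\hat X)=r+\eps^{-1}\cG F_\theta(X)+r^0(\hat X)-r^0(U)$ and using Lemma \ref{LemKernel}(b,d), we obtain $\PP_\theta(\cA\cap\{U\in K\})\to1$ uniformly in $\theta$.

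Under $\PP^0$, the law $\pi^0$ of $U$ given $PY$ is Gaussian on $\cC_0$, with Cameron--Martin norm
\[\norm h_*^2=\norm{B^{-1}(\partial_t-\Delta_0)h}^2+\eps^{-2}\norm{Ph}^2.\]
Since $\norm{(\Id-P)SB}\lesssim\eps R^{-2}$, we have $\norm h\lesssim\eps\norm h_*$. The density of $(U,PY)$ is \eqref{EqGirs} with $\cG_P$ in place of $\cG$. By the stochastic Fubini theorem it equals $e^{\Psi_\theta(U)}$, where
\[\Psi_\theta(u)=\eps^{-1}\scapro{g_\theta(u)}{\cG_P^*r^0(u)}-\tfrac12\eps^{-2}\norm{\cG_Pg_\theta(u)}^2.\]
Lemma \ref{LemKernel}(b) shows that this is defined for every $u\in\cC_0$. Thus the probability measure
\[\pi_\theta(du)\propto\mathbf 1_K(u)e^{\Psi_\theta(u)}\pi^0(du)\]
is the $\PP_\theta$-law of $U$ given $PY$ and $U\in K$.

We write $\D$ for derivatives in $u$ with the data fixed, and $\norm{\D\phi}_*$ for the dual norm. Let $r_P$ be $r_\theta(u)$ with $P$ applied to its second component. For a direction $h$ put $k=\D x_\theta(u)h=(\Id-GF')^{-1}h$. By \eqref{EqGid},
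\begin{equation}\label{EqDr}
\D r_Ph=\big(B^{-1}(\partial_t-\Delta_0-MF')k,\ -\eps^{-1}Pk\big),\qquad\norm k\lesssim\eps\norm h_*.
\end{equation}

\begin{proposition}\label{PropLC}
On $\cA$ the following holds for all $\theta,\theta'\in\Theta$ and $u\in K$. The implicit constants do not depend on $R$.
\begin{enumerate}
\item[(a)] The map $(\theta,u)\mapsto x_\theta(u)\in\cC$ is smooth, and $\norm{x_\theta(u)-\hat X}_\cC\lesssim\ell^\sigma$.
\item[(b)] $\mathcal H(h):=\norm h_*^2-\D^2\Psi_\theta(u)[h,h]=(1+o(1))\norm{\D r_Ph}^2\thicksim\norm h_*^2$.
\item[(c)] For $C^1$-functions $\phi$ on $K$ with bounded derivative,
\[\Var_{\pi_\theta}(\phi)\lesssim\int\norm{\D\phi}_*^2\,d\pi_\theta,\qquad
\mathcal W_2(\pi_\theta,\pi_{\theta'})^2\lesssim\int\norm{\D(\Psi_\theta-\Psi_{\theta'})}_*^2\,d\pi_\theta.\]
Here $\mathcal W_2$ is the quadratic Wasserstein distance for $\norm\cdot_*$.
\item[(d)] $\norm{(\Id-P)k}\lesssim(R^{-2}+o(1))\,\eps\norm h_*$.
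\end{enumerate}
\end{proposition}

\begin{proof}
(a) The difference $e=x_\theta(u)-\hat X$ solves
\[(\Id-GF_\theta'(\hat X))e=u-\hat X+GF_\theta(\hat X)+G\big(F_\theta(\hat X+e)-F_\theta(\hat X)-F_\theta'(\hat X)e\big).\]
By Lemma \ref{LemKernel}(b), $u-\hat X+GF_\theta(\hat X)$ is $\mathcal O(\ell^\sigma)$ in $\cC$. The last term has Lipschitz constant $\ell^{\sigma-o(1)}$ on balls of radius $C\ell^\sigma$. Lemma \ref{LemKernel}(c), the contraction principle and the implicit function theorem give (a). By perturbation, Lemma \ref{LemKernel}(c) also holds at $x=x_\theta(u)$.

(b) From $\D^2g_\theta[h,h]=(\Id-F'G)^{-1}F''[k,k]$ we get
\[\mathcal H(h)=\norm{\D r_Ph}^2-\eps^{-1}\scapro{\lambda}{F''[k,k]},\qquad\lambda=(\Id-G^*F'^*)^{-1}\cG_P^*r_\theta(u).\]
The inverse equals $\Id+G^*(\Id-F'^*G^*)^{-1}F'^*$ and has norm at most $\ell^{-o(1)}$ on $\cC$. The definition of $\cA$, part (a) and Lemma \ref{LemKernel}(b) give $\norm{\eps\cG_P^*r_\theta(u)}_\cC\le\ell^{\sigma-o(1)}$. Hence
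\begin{equation}\label{EqLambda}
\norm{\eps\lambda}_\infty=o(1),
\end{equation}
and the second term of $\mathcal H(h)$ is $o(\eps^{-2}\norm k^2)=o(\norm h_*^2)$.

By \eqref{EqRes}, the norms $\norm{\D r_Ph}$ and $\norm h_*$ differ by at most $C\norm k/\eps$. It remains to show $\norm k\lesssim\eps\norm{\D r_Ph}$. Let $y$ be the first component in \eqref{EqDr}, so that $k=SBy+SMF'k$. Since $\norm{(\Id-P)SMF'}\le\kappa+o(1)$,
\[\norm k\le\norm{Pk}+C\eps\norm y+(\kappa+o(1))\norm k.\]
This proves (b).

(c) By (b), $\pi_\theta$ is uniformly strongly log-concave on the convex set $K$. In finite dimensions such measures satisfy the Poincar\'e, logarithmic Sobolev and Talagrand inequalities with dimension-free constants \citep{BGL14}. The last two, applied to $\pi_{\theta'}$, give the Wasserstein bound. To pass to $\cC_0$, replace $\pi^0$ by the laws of the partial sums of its Karhunen--Lo\`eve series. These sums converge almost surely in $\cC_0$, all integrands are bounded and continuous on $K$, and $\pi^0(\partial K)=0$. Since $\mathcal W_2$ is weakly lower semicontinuous, both inequalities pass to the limit. See \citet{FU00} for such inequalities on Wiener space.

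(d) Let $\tilde P=\tilde\psi(-i\ell\nabla/R)$, where $\tilde\psi\in C_c^\infty((-1,1)^d)$ equals one on $[-\frac12,\frac12]^d$. Then
\[(\Id-GF')(\Id-\tilde P)k=(\Id-\tilde P)h-G[\tilde P,F']k.\]
The first term on the right is $\mathcal O(\eps R^{-2}\norm h_*)$. The commutator has norm $o(1)$ on $L^2$, by (a) and the H\"older bound on $\hat X$. Finally, $\norm{(\Id-P)k}\le\norm{(\Id-\tilde P)k}$.
\end{proof}

\section{The score of the observations}\label{SecScore}

In this section the true parameter is $\theta=\theta_\eps\to\theta_0\in\Theta$. Limit objects such as $s$, $Q$ and $J$ are evaluated at $(\theta_0,X^{\theta_0})$. We have $\sigma(W)=\sigma(X^{\theta_0})$ and $\hat X\to X^{\theta_0}$ uniformly in probability. Every integrable function of $W$ is therefore an $L^1$-limit of functions of $PY$.

\subsection{Freezing the coefficients}

A \emph{symbol} is a matrix-valued $c\in L^2(\mu)$ with $c(z,-\omega,-\xi)=\overline{c(z,\omega,\xi)}$. A \emph{test symbol} is a finite sum of terms $\varphi(z)\hat\eta(\omega)\psi(\xi)$ of the following kind. The real function $\varphi$ is a trigonometric polynomial in space with coefficients in $C_c^\infty(0,T)$, the function $\eta\in C_c^\infty(\R)$ is real, and $\psi\in C_c^\infty(\R^d\setminus\{0\})$ is matrix-valued. Let $\mathbb S_R$ denote the test symbols with $\xi$-support in $(-R,R)^d$. They are dense among the symbols supported there, also in the norm with weight $1+\omega^2$. Put
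\[\Op(c)=\textstyle\sum\varphi\,\hat\eta(-i\ell^2\partial_t)\psi(-i\ell\nabla).\]
For small $\ell$ its kernel is smooth and vanishes near the times $0$ and $T$. For $c\in\mathbb S_R$ we then have $\Op(c)=P\Op(c)P$. Commuting $\varphi$ with the convolution costs $\mathcal O(\ell\sqrt N)$ in Hilbert--Schmidt norm. Together with Plancherel's theorem and Riemann sums this gives
\begin{equation}\label{EqOp}
\norm{\Op(c)}\lesssim1,\quad N^{-1}\scapro{\Op(c)}{\Op(c')}_{HS}\to\scapro c{c'},\quad\norm{\Op(c)^*-\Op(c^*)}_{HS}=o(\sqrt N).
\end{equation}

\begin{definition}
Let $y=y_\eps$ be random elements of $L^2(\cD)$ and let $c$ be a $\sigma(W)$-measurable symbol. We write $y\sy c$ if for every $\delta>0$ there is a random test symbol $c'$, taking finitely many values, with
\[\limsup_{\eps\to0}\PP\big(\norm{c-c'}+\norm{y-N^{-1/2}\Op(c')r}>\delta\big)\le\delta.\]
For random operators $y$ we use the same notation, with $\norm{y-N^{-1/2}\Op(c')}_{HS}$ as the second term.
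\end{definition}

\begin{lemma}\label{LemCalc}
Let $y\sy c$ and $y'\sy c'$.
\begin{enumerate}
\item[(a)] $\scapro y{y'}\to\scapro c{c'}$ in probability. For vectors, $\scapro ye\to0$ in probability for each fixed $e$. For operators, $y^*\sy c^*$.
\item[(b)] If $\varphi_\eps\to\varphi$ uniformly in probability, where $\varphi$ is continuous and $\sigma(W)$-measurable, then $\varphi_\eps y\sy\varphi c$.
\item[(c)] Let $\cK_\eps$ be space-time convolutions restricted to $\cD$ and uniformly bounded on $L^2(\cD)$. Suppose that their Fourier multipliers at $(\omega/\ell^2,\xi/\ell)$ converge to a bounded continuous function $\hat\cK$, uniformly in $\omega$ and locally uniformly in $\xi\ne0$. Then $\cK_\eps y\sy\hat\cK c$.
\item[(d)] If $c$ vanishes for $\xi\notin(-R,R)^d$, then $Py\sy c$.
\end{enumerate}
\end{lemma}

\begin{proof}
By boundedness it suffices to consider $y=N^{-1/2}\Op(c)r$, or $y=N^{-1/2}\Op(c)$, for a deterministic test symbol. Then (a) follows from \eqref{EqOp}, because $\Var\scapro y{y'}=\mathcal O(N^{-1})$. For (b), approximate $\varphi$ uniformly by a smooth function that is a trigonometric polynomial in space and has finitely many realisations. For (c), commute the factors $\varphi$ of $c$ to the right, multiply the Fourier multipliers, and approximate $\hat\cK\hat\eta\psi$ in $L^2$ by test symbols. The squared Hilbert--Schmidt error, divided by $N$, is bounded by a Riemann sum of the squared approximation error. Part (d) follows from the density of $\mathbb S_R$.
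\end{proof}

These rules extend to uniformly convergent Neumann series. Inside symbols, $F'$ denotes the limit $(a/\bar a-\Id,0,\dots,0)$, where $a=a_{\theta_0}(X^{\theta_0})$, and $M$ denotes the row with entries $-\bar a\abs\xi^2$ and $M_i(\xi)$. Rule (c) applies to $G$ and $G_1$; see \eqref{EqGhat}. With $L_0=i\omega+\bar a\abs\xi^2$, identity \eqref{EqGid} gives
\begin{equation}\label{EqSymId}
L_0\hat G=M+\abs\xi^{-2\beta}\hat G_1,\qquad L=L_0-MF'.
\end{equation}
Introduce
\[\bar s=(s,\Id),\qquad\mathfrak p=\bar s^*Q^{-1}\bar s,\qquad\tau=\begin{pmatrix}s^{-1}\\-\Id\end{pmatrix}.\]
In the frozen model the data are $\bar sr$. The matrix $\mathfrak p$ is the orthogonal projection onto the observed directions of the noise, and its kernel is the range of $\tau$.

\begin{lemma}\label{LemRho}
For $\psi\in C_c^\infty(\R^d\setminus\{0\})$ real and even, $\gamma^{-1}\psi(-i\ell\nabla)X\sy\psi\,(s,0)$. At $u=U$ we have $\rho_i\sy c_i$, where
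\[\scapro{c_i}{c_i^*}=0,\qquad b_i:=\mathfrak p(\Re c_i)\mathfrak p=\tfrac12\bar s^*Q^{-1}\dot Q_iQ^{-1}\bar s,\qquad 2\scapro{b_i}{c_j}=2\scapro{b_i}{b_j}=J_{ij}.\]
\end{lemma}

\begin{proof}
The Fourier multiplier of $SB$ gives $\gamma^{-1}\psi(-i\ell\nabla)Z\sy\psi\,(\abs\xi^{-2\beta}L_0^{-1},0)$. By \eqref{EqMild} and Lemma \ref{LemReg},
\[(\Id-SMF')\psi(-i\ell\nabla)X=\psi(-i\ell\nabla)Z+o_\PP(\gamma).\]
The Neumann series converges in the weighted norm used for \eqref{EqMild}, and $SM_i$ has limit multiplier zero for $m_i<2$. This proves the first claim.

Lemma \ref{LemReg} now gives $\gamma^{-1}\psi(-i\ell\nabla)e_i(X)\sy\psi\,e_i'\,(s,0)$. Summing over dyadic blocks with Lemma \ref{LemKernel}(a), we get $\gamma^{-1}\cG e_i(X)\sy\hat\cG e_i'\,(s,0)$. So by \eqref{EqRho},
\[\rho_i\sy c_i=\hat\cG(\Id-F'\hat G)^{-1}e_i'\,(s,0).\]
For fixed $(z,\xi)$ this is the Fourier transform in time of a causal $L^2$-kernel. Hence $\int\trace(c_i^2)\,d\omega=0$, that is $\scapro{c_i}{c_i^*}=0$. By \eqref{EqSymId},
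\[\bar s\hat\cG=L^{-1}(L\hat G-\abs\xi^{-2\beta}\hat G_1)=L^{-1}M(\Id-F'\hat G).\]
Thus $\bar sc_i=(\dot s_i,0)$ and $\bar s(\Re c_i)\bar s^*=\dot Q_i/2$. The remaining identities follow from $\bar s\bar s^*=Q$.
\end{proof}

\subsection{Conditional expectations of quadratic forms}

For a Hermitian test symbol $c$ put
\[\Xi(c)=N^{-1/2}\big(\scapro r{\Op(c)r}-\E\scapro r{\Op(c)r}\big),\qquad y(c)=N^{-1/2}(\Re\Op(c))r.\]
The gradient of $\Xi(c)$ in $r$ is $2y(c)$, and $y(c)\sy c$. By \eqref{EqOp}, $\Xi(c)$ is a centred Gaussian quadratic form with eigenvalues $\mathcal O(N^{-1/2})$ and variance tending to $2\norm c^2$. It therefore has bounded moments and is asymptotically normal. Deleting finitely many fixed coordinates of $r$ changes it by $o_\PP(1)$, so the limit is independent of $W$.

Let $\mathbb L$ be the space of $\sigma(W)$-measurable Hermitian symbols with $\E\norm c^2<\infty$. Call $c=\sum\phi_jc^j$ \emph{elementary} if the sum is finite, the $\phi_j$ are bounded and the $c^j$ are deterministic test symbols. Put $\Xi(c)=\sum\phi_j\Xi(c^j)$ in this case. Then
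\begin{equation}\label{EqXi}
\E\,\Xi(c)^2\to2\E\norm c^2,\qquad\Xi(c)\to\sqrt2\,\norm c\,\mathcal N_1\quad\text{stably in law},
\end{equation}
where $\mathcal N_1$ is standard normal and independent of $W$. For general $c\in\mathbb L$, define $\Xi(c)$ through elementary approximations whose index grows sufficiently slowly as $\eps\to0$. Then $\Xi$ is well defined and linear up to $o_{L^2}(1)$, and \eqref{EqXi} persists.

\begin{lemma}\label{LemIdent}
Let $y\sy c$, where $\norm y$ has bounded moments. Let $\zeta$ be random variables with
\[\limsup\E\zeta^2\le\E[\norm c^2+\scapro c{c^*}],\qquad\E[\zeta\phi]=\E\scapro{\nabla_r\phi}y+o(1).\]
Here $\phi=\phi_0\Xi(c')$, the symbol $c'$ is any Hermitian test symbol, and $\phi_0$ is any $C_b^\infty$-function of finitely many pairings of $\dot W$ with smooth compactly supported functions. Then $\zeta=\Xi(\Re c)+o_{L^2}(1)$. If $c$ vanishes for $\xi\notin(-R,R)^d$, it suffices to take $c'\in\mathbb S_R$.
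\end{lemma}

\begin{proof}
By Lemma \ref{LemCalc}(a), $\E[\zeta\phi]\to2\E\scapro{\phi_0c'}{\Re c}$. By density, $\E[\zeta\,\Xi(\Re c)]\to2\E\norm{\Re c}^2$. Since $2\norm{\Re c}^2=\norm c^2+\scapro c{c^*}$, expanding $\E(\zeta-\Xi(\Re c))^2$ gives the claim.
\end{proof}

The next result is the central step. It says that conditioning on the nonlinear observations acts on quadratic forms as it would in the frozen Gaussian model.

\begin{proposition}\label{PropProj}
For $c\in\mathbb L$ we have $\E[\Xi(c)\,|\,Y]=\Xi(\mathfrak pc\mathfrak p)+o_{L^1}(1)$.
\end{proposition}

\begin{proof}
\emph{Step 1: the observed part.} For $c\in\mathbb S_R$, insert $r=r_\theta(u)$ to regard $\Xi(c)$ and $y(c)=(y_1,y_2)$ as functions of $(\theta,u,PY)$. By \eqref{EqDr} and integration by parts in time,
\begin{equation}\label{EqGrad}
\D\Xi(c)h=2\scapro{\tilde y(c)}{k/\eps},\qquad\tilde y(c)=\eps(-\partial_t-\Delta_0-F'^*M^*)B^{-1}y_1-y_2.
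\end{equation}
Thus $\norm{\D\Xi(c)}_*\lesssim\norm{\tilde y(c)}$. We can write $\tilde y(c)=\cK_0r+F'^*\cK_1r$ with deterministic operators of norm $\mathcal O(N^{-1/2})$ and bounded Hilbert--Schmidt norm. At $u=U$, Lemma \ref{LemCalc} and the identity $\ell^2\partial_t\Op(c)=\Op(i\omega c)+\ell^2\Op(\partial_tc)$ give $\tilde y(c)\sy\tau^*c$.

Let $c$ be elementary with $c^j\in\mathbb S_R$, and replace its coefficients by bounded $PY$-measurable approximations. Proposition \ref{PropLC}(c) yields
\begin{equation}\label{EqMeas}
\limsup_{\eps\to0}\E\Big[\mathbf 1_{\cA\cap\{U\in K\}}\Big(\Xi(c)-\int\Xi(c)\,d\pi_\theta\Big)^2\Big]\lesssim\E\norm{\tau^*c}^2.
\end{equation}
Now let $c=\mathfrak pc\mathfrak p\in\mathbb L$, so that $\tau^*c=0$. Restrict $c$ to $\{\abs\omega\vee\abs\xi_\infty<R\}$ for large $R$, and approximate the result by elementary symbols in the norm with weight $1+\omega^2$. Since $\abs\tau\le C_R(1+\abs\omega)$ for $\abs\xi_\infty<R$, the right-hand side of \eqref{EqMeas} becomes arbitrarily small. So $\Xi(c)$ differs from a function of $Y$ by $o_\PP(1)$. Being bounded in $L^2$, it satisfies $\E[\Xi(c)|Y]=\Xi(c)+o_{L^1}(1)$.

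\emph{Step 2: the unobserved part is a divergence.} We have $c-\mathfrak pc\mathfrak p=\Re\big((\Id-\mathfrak p)c(\Id+\mathfrak p)\big)$, and $\Id-\mathfrak p$ has the same range as $\tau$. Approximate as in Step 1, and take the asymptotically $Y$-measurable coefficients out of the conditional expectation. It then suffices to prove
\begin{equation}\label{EqGoal}
\E[\Xi(\Re\tilde c)\,|\,Y]=o_{L^1}(1)\qquad\text{for }\tilde c=\tau(\Id-\hat GF')^{-1}c_0,
\end{equation}
where $c_0$ is a deterministic $n\times2n$ test symbol.

Take any $R$ with $c_0\in\mathbb S_R$, and consider the vector field
\[h(u)=N^{-1/2}\cK r_\theta(u),\qquad\cK=\eps\,\Pi\Op(c_0).\]
As a map into the Cameron--Martin space, $\cK$ has norm $\mathcal O(1)$ and Hilbert--Schmidt norm $\mathcal O(\sqrt N)$. As a map into $\cC$ it has norm $\mathcal O(\gamma)$. At $u=U$, Lemma \ref{LemCalc}, \eqref{EqRes} and \eqref{EqSymId} show that the vector $\D r_Ph$ and the operator $N^{-1/2}\D r_P\cK$ both have the symbol
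\[\begin{pmatrix}\abs\xi^{2\beta}L_0\\-\Id\end{pmatrix}c_0-\hat\cG F'(\Id-\hat GF')^{-1}c_0=\tilde c.\]

Let $\chi_K(u)=(3-4\ell^{-\sigma}\norm{u-\hat X}_\cC)_+\wedge1$. On $\cA$ let $\zeta$ be the divergence of $\chi_Kh$ with respect to $\pi_\theta$, defined by
\begin{equation}\label{EqIBP}
\int\zeta\phi\,d\pi_\theta=\int\chi_K\,\D\phi\,h\,d\pi_\theta.
\end{equation}
Set $\zeta=0$ off $\cA$ and off $K$. The field $\chi_Kh$ is Lipschitz, has a Hilbert--Schmidt derivative and vanishes near $\partial K$. So $\zeta$ is its Gaussian divergence \citep[Section 1.3]{Nu06} minus $\chi_K\D\Psi_\theta h$. A second integration by parts gives
\[\int\zeta^2d\pi_\theta=\int\Big(\chi_K^2\big(\mathcal H(h)+\trace((\D h)^2)\big)+2\chi_K\D\chi_K(\D h\,h)+(\D\chi_Kh)^2\Big)d\pi_\theta.\]
At $u=U$, both $\norm h_\cC$ and $\norm{\D h\,h}_\cC$ are at most $\eps\ell^{-o(1)}$ in all moments. As $\chi_K$ is $4\ell^{-\sigma}$-Lipschitz, the last two terms vanish in mean. Moreover, $\chi_K(U)\to1$ by \eqref{EqGood}, and $\trace((\D h)^2)=N^{-1}\trace((\D r_P\cK)^2)$. Proposition \ref{PropLC}(b) and Lemma \ref{LemCalc}(a) now give
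\[\E\zeta^2\to\E[\norm{\tilde c}^2+\scapro{\tilde c}{\tilde c^*}].\]
By \eqref{EqIBP} and the chain rule, Lemma \ref{LemIdent} applies with $y=\D r_Ph$. Hence $\zeta=\Xi(\Re\tilde c)+o_{L^2}(1)$.

\emph{Step 3: the remaining frequencies.} Let $\phi$ be a function of $Y$ with $\abs\phi\le1$, and put $\bar\phi(u)=\E[\phi\,|\,U=u,PY]$. Given $(U,PY)$, the remaining data are $(\Id-P)x_\theta(U)$ plus independent white noise of level $\eps$. The Cameron--Martin formula therefore gives $\abs{\D\bar\phi\,h}\le\eps^{-1}\norm{(\Id-P)k}$ for every direction $h$. Since $\int\zeta\,d\pi_\theta=0$, Proposition \ref{PropLC}(c,d) yields
\[\abs{\E[\zeta\phi]}=\abs{\E[\zeta\bar\phi]}\lesssim(R^{-2}+o(1))(\E\zeta^2)^{1/2},\]
uniformly in $\phi$. Thus $\limsup\E\abs{\E[\Xi(\Re\tilde c)|Y]}\lesssim R^{-2}$. The left-hand side does not depend on $R$, so \eqref{EqGoal} follows.
\end{proof}

\begin{corollary}\label{CorScore}
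Under $\PP_{\theta_\eps}$ we have $\dot l_{\theta_\eps,i}=\Xi(b_i)+o_{L^1}(1)$. In particular, $\dot l_{\theta_\eps}\to J^{1/2}\mathcal N$ stably in law.
\end{corollary}

\begin{proof}
Put $\zeta=\int\scapro{\rho_i}{dr}$. By It\^o's isometry and Lemma \ref{LemRho}, $\E\zeta^2\to\E[\norm{c_i}^2+\scapro{c_i}{c_i^*}]$. Since $\rho_i$ is adapted, $\E[\zeta\phi]=\E\scapro{\nabla_r\phi}{\rho_i}$ \citep[Section 1.3]{Nu06}. So $\zeta=\Xi(\Re c_i)+o_{L^2}(1)$ by Lemma \ref{LemIdent}. Apply Proposition \ref{PropProj}, and then \eqref{EqXi} to linear combinations of the $b_i$.
\end{proof}

\section{Efficient estimation}\label{SecEst}

We need a preliminary estimator, but no rate for it.

\begin{lemma}\label{LemPrelim}
There are a $\Theta$-valued estimator $\tilde\theta$ and numbers $\delta_\eps\to0$ with $\delta_\eps\sqrt N\to\infty$ such that $\inf_\theta\PP_\theta\big(\abs{v^{-1}(\tilde\theta-\theta)}\le\delta_\eps\sqrt N/2\big)\to1$.
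\end{lemma}

\begin{proof}
Let $(c^j)$ be a dense sequence of $n\times n$ test symbols, and put $T_j=\gamma^{-2}\norm{\Op(c^j)\dot Y}^2$. Let $\theta_\eps\to\theta_0$. Lemma \ref{LemRho} gives $\gamma^{-1}\Op(c^j)\dot Y\sy c^j\bar s$, so that
\[T_j\to\int\trace(c^jQc^{j*})\,d\mu=:t_j(\theta_0,X^{\theta_0}).\]
These limits determine $Q$ and hence $a_{\theta_0}(X^{\theta_0})$. Given $X^{\theta_0}$, they therefore determine the coordinates of $\theta_0$ with $m_i=2$, by Assumption \ref{Ass}(e).

Let $\tilde\theta$ minimise $\sum_j2^{-j}(1\wedge\abs{T_j-t_j(\theta',\hat X)})$ over $\theta'\in\Theta$. This criterion converges uniformly in probability, so the coordinates with $m_i=2$ are estimated consistently. As $N^{-1/2}v_i^{-1}=\ell^{2-m_i}$, we get $N^{-1/2}v^{-1}(\tilde\theta-\theta_\eps)\to0$ in probability. By compactness this holds uniformly on $\Theta$, and we let $\delta_\eps$ decrease slowly.
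\end{proof}

Put $\hat J_\eps=J(\tilde\theta,\hat X)$. Since \eqref{EqSymbols} involves only the coordinates with $m_i=2$, we have $\hat J_\eps\to J$ in probability.

The formula for $b_i$ in Lemma \ref{LemRho} defines a bounded continuous function of $(\theta,x)$ with values in $L^2(\mu)$. Restrict $b_i$ to $\{\abs\omega\vee\abs\xi_\infty<R\}$. Then project it, in the norm with weight $1+\omega^2$, onto the span of the first $m$ elements of a fixed dense sequence of Hermitian symbols in $\mathbb S_R$. Call the result $b_i^{R,m}$, and let $\hat b_i$ be its value at $(\tilde\theta,\hat X)$.

\begin{definition}
On $\cA$ define the estimating function
\[\Upsilon_i(\theta')=\int\Xi(\hat b_i)\big|_{r=r_{\theta'}(u)}\,\pi_{\theta'}(du),\qquad i\le p.\]
Let $\hat\theta_\eps$ be a measurable minimiser of $\abs{\Upsilon}$ over $\hat\Theta=\{\theta'\in\Theta:\abs{v^{-1}(\theta'-\tilde\theta)}\le\delta_\eps\sqrt N\}$. Off $\cA$ put $\Upsilon=0$ and $\hat\theta_\eps=\tilde\theta$.
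\end{definition}

\begin{proposition}\label{PropEE}
There are deterministic $R=R_\eps$ and $m=m_\eps$ such that
\[\abs{\Upsilon(\theta)-\dot l_\theta}+\sup_{\theta'\in\hat\Theta}\max_{i,j}\abs{v_j\partial_j\Upsilon_i(\theta')+J_{ij}(\theta,X)}\to0\]
in $\PP_\theta$-probability, uniformly in $\theta\in\Theta$.
\end{proposition}

\begin{proof}
First fix $R$ and $m$, let $\theta=\theta_\eps\to\theta_0$, and work on $\cA\cap\{\theta\in\hat\Theta\}$. The finitely many coefficients of $\hat b_i$ are bounded and converge to those of $b_i^{R,m}$. By \eqref{EqMeas}, \eqref{EqXi} and Corollary \ref{CorScore},
\begin{equation}\label{EqEE1}
\limsup\E\big[1\wedge\abs{\Upsilon_i(\theta)-\dot l_{\theta,i}}^2\big]\lesssim\E\norm{\tau^*b_i^{R,m}}^2+\E\norm{b_i^{R,m}-b_i}^2.
\end{equation}
Differentiating under the integral gives
\begin{equation}\label{EqEE2}
v_j\partial_j\Upsilon_i(\theta')=-2\int\scapro{y(\hat b_i)}{\rho_j}\,d\pi_{\theta'}+\Cov_{\pi_{\theta'}}\big(\Xi(\hat b_i),v_j\partial_j\Psi_{\theta'}\big),
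\end{equation}
with all functions evaluated at $(\theta',u)$. We move these integrals to the true parameter by a coupling.

Put $\mathsf m(\theta,u)=N^{-1/2}\norm{\cG_P^*r_\theta(u)}+\gamma^{-1}\sum_i\norm{\cG e_i(x_\theta(u))}$. By Lemma \ref{LemKernel}(a,d), $\E\,\mathsf m(\theta,U)^2\le C_R$. With $\dot x_j=N^{-1/2}(\Id-GF')^{-1}Ge_j(x)$, the chain rule gives
\[\D(v_j\partial_j\Psi)h=\scapro{\rho_j}{\D r_Ph}+\eps^{-1}\scapro{\lambda}{N^{-1/2}e_j'(x)k+F''[k,\dot x_j]}.\]
Here $\norm{\rho_j}$, $N^{-1/2}\norm\lambda$ and $\norm{\dot x_j}/\eps$ are all $\mathcal O(\mathsf m)$. By \eqref{EqDr} and \eqref{EqLambda},
\begin{equation}\label{EqEE3}
\norm{\D(v_j\partial_j\Psi_{\theta'})(u)}_*\lesssim\mathsf m(\theta',u).
\end{equation}
For $\theta'\in\hat\Theta$ and $u,u'\in K$ put $\mathsf d=N^{-1/2}\norm{u'-u}_*+\delta_\eps\mathsf m(\theta,u)$. Then \eqref{EqLip} and \eqref{EqRes} give
\begin{equation}\label{EqEE4}
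\gamma^{-1}\norm{x_{\theta'}(u')-x_\theta(u)}+N^{-1/2}\norm{r_{\theta'}(u')-r_\theta(u)}+\abs{\mathsf m(\theta',u')-\mathsf m(\theta,u)}\lesssim\mathsf d.
\end{equation}
In particular, $\mathsf m(\theta',u)\lesssim\mathsf m(\theta,u)$. Integrate \eqref{EqEE3} along the segment from $\theta$ to $\theta'$ and apply Proposition \ref{PropLC}(c). This yields a coupling of $u\sim\pi_\theta$ and $u'\sim\pi_{\theta'}$ under which the mean of $\mathsf d^2$ is at most $C\delta_\eps^2\int\mathsf m^2d\pi_\theta=o_\PP(1)$, uniformly over $\theta'\in\hat\Theta$.

By Proposition \ref{PropLC}(a), $F'$ changes by $\mathcal O(\ell^\sigma+\delta_\eps)$ in supremum norm between $(\theta,u)$ and $(\theta',u')$. Together with \eqref{EqEE4}, \eqref{EqRho} and the representation after \eqref{EqGrad}, this shows that $y(\hat b_i)$, $\tilde y(\hat b_i)$, $\rho_j$ and $\mathsf m$ change by $o_\PP(1)$ in quadratic mean under the coupling.

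At $(\theta,U)$ we have the $L^1(\PP)$-limits
\[\scapro{y(\hat b_i)}{\rho_j}\to\scapro{b_i^{R,m}}{c_j},\qquad\norm{\tilde y(\hat b_i)}^2\to\norm{\tau^*b_i^{R,m}}^2.\]
The limits are asymptotically $PY$-measurable, and $\PP(U\in K|PY)\to1$. Treating each of the $m$ basis symbols separately, we see that the $\pi_\theta$-averages have the same limits in probability. By the coupling, so do the $\pi_{\theta'}$-averages, uniformly on $\hat\Theta$. Bound the covariance in \eqref{EqEE2} by the Poincar\'e inequality, \eqref{EqGrad} and \eqref{EqEE3}. As $2\scapro{b_i}{c_j}=J_{ij}$, we arrive at
\begin{equation}\label{EqEE5}
\limsup\E\Big[1\wedge\sup_{\hat\Theta}\abs{v_j\partial_j\Upsilon_i+J_{ij}}\Big]\le C\big(\E\norm{b_i^{R,m}-b_i}^2\big)^{1/2}+C_R\big(\E\norm{\tau^*b_i^{R,m}}^2\big)^{1/2}.
\end{equation}

Since $\tau^*b_i=0$, the right-hand sides of \eqref{EqEE1} and \eqref{EqEE5} vanish as $m\to\infty$ and then $R\to\infty$. This is uniform in $\theta_0$, because $\theta_0\mapsto b_i\in\mathbb L$ is continuous on the compact set $\Theta$. Every sequence in $\Theta$ has a convergent subsequence, so a diagonal choice of $R_\eps$ and $m_\eps$ completes the proof.
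\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
\emph{Part (a) in the bounded case.} By Proposition \ref{PropEE}, uniformly over $\theta_\eps+vw\in\hat\Theta$,
\[\Upsilon(\theta_\eps+vw)=\dot l_{\theta_\eps}-Jw+o_\PP(1)(1+\abs w).\]
The point $w^*=J^{-1}\dot l_{\theta_\eps}$ is $\mathcal O_\PP(1)$, hence admissible with probability tending to one. So the minimum of $\abs\Upsilon$ is $o_\PP(1)$, and $\abs{J(\hat w_\eps-w^*)}=o_\PP(1)(1+\abs{\hat w_\eps})$. It follows that
\begin{equation}\label{EqLin}
\dot l_{\theta_\eps}=\hat J_\eps v^{-1}(\hat\theta_\eps-\theta_\eps)+o_{\PP_{\theta_\eps}}(1).
\end{equation}
Corollary \ref{CorScore} gives (a).

\emph{Part (b) in the bounded case.} For $t\in[0,1]$ put $\theta(t)=\theta_\eps+tvw$ and $\Lambda(t)=tw^\top\hat J_\eps\hat w_\eps-\frac{t^2}2w^\top\hat J_\eps w$. Let $\mathcal E=\{\abs{\hat w_\eps}+\abs{\hat J_\eps}\le C\}$. By \eqref{EqLin} along $\theta(t)$, the difference $w^\top\dot l_{\theta(t)}-\Lambda'(t)$ tends to zero in $\PP_{\theta(t)}$-probability. On $\mathcal E$ it is bounded in $L^2(\PP_{\theta(t)})$. Proposition \ref{PropGirs} therefore gives
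\begin{equation}\label{EqL1}
\int_{\mathcal E}\abs{e^{-\Lambda(1)}d\PP^Y_{\theta(1)}-d\PP^Y_{\theta(0)}}\le\int_0^1\E_{\theta(t)}\big[\mathbf 1_{\mathcal E}e^{-\Lambda(t)}\abs{w^\top\dot l_{\theta(t)}-\Lambda'(t)}\big]dt\to0.
\end{equation}
By (a), $\mathcal E$ has probability close to one for large $C$. This proves (b).

\emph{The general case.} Modify the $f_i$ outside $[-A,A]^n$ as follows. For $m_i<2$, multiply by a smooth cutoff. For $m_i=2$, compose the derivative of each component with one common smooth function that is the identity on $[-A,A]$ and is constant near $\pm\infty$. This yields a model in the bounded case. By uniqueness in \eqref{EqMild}, its solution agrees with $X$ until $X$ leaves $[-A,A]^n$. So it inherits Assumption \ref{Ass}(e).

The laws of $(X,Y)$ in the two models differ in total variation by at most $\sup_\theta\PP(\norm{X^\theta}_\infty\ge A)$, for all $\eps$. For fixed $A$, the convergence in (a), measured in the bounded Lipschitz metric, and the convergence in \eqref{EqL1} are uniform over compact subsets of $\operatorname{int}\Theta$ and over $\abs w,C\le A$. Both therefore persist if we use the estimators of the modified model with $A=A_\eps\to\infty$ sufficiently slowly. By Assumption \ref{Ass}(d), both then transfer to the original model.
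\end{proof}

\section{Fundamental examples}\label{SecEx}

\subsection{State-dependent diffusivity, transport and source}

Let $n=1$ and let each $M_i$ be $\Delta$, the divergence or the identity, as in \eqref{EqIntro}. In the bounded case Assumption \ref{Ass}(d) holds in every dimension. The range of $X$ on $[0,t]\times\T^d$ is almost surely a non-degenerate interval containing $0$. So Assumption \ref{Ass}(e) holds if, for each order, the $f_i'$ with $i\le p$ are linearly independent on every such interval.

To compute $J$, substitute $a\abs\xi^2=\varrho\cos\varphi$ and $\omega=\varrho\sin\varphi$, where $a=a_\theta(X(z))$. Then
\[\frac{\dot Q_i}Q=\frac{2\Re\big(e^{-i\varphi}M_i(\xi)f_i'(X)\big)}{\varrho\,\big(1+(a^{-1}\cos\varphi)^{2\beta}\varrho^{2+2\beta}\big)},\]
and the integral over $\varrho$ is a beta integral. For $m_i=m_j=m$ and $\nu=\nu_i$ we obtain
\begin{equation}\label{EqConst}
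\begin{gathered}
J_{ij}=C_m\int_{\cD}\frac{f_i'(X)\cdot f_j'(X)}{a_\theta(X)^{1+2\nu}}\,dz,\\
C_m=\frac{\abs{S^{d-1}}\,\Gamma(\nu)\Gamma(2-\nu)}{(2\pi)^{d+1}(2+2\beta)}\int_{-\pi/2}^{\pi/2}(\cos\varphi)^{2\nu}\,\mathsf w_m(\varphi)\,d\varphi,
\end{gathered}
\end{equation}
where $\mathsf w_0=\mathsf w_2=\cos^2$ and $\mathsf w_1=d^{-1}\sin^2$. Entries linking a transport parameter to a diffusivity or source parameter vanish, since their integrand is odd in $\omega$. Not knowing the transport coefficients thus costs no asymptotic precision for the other parameters. For $d=1$ and space-time white noise, the rates are $\eps^{3/4}$ for diffusivity parameters and $\eps^{1/4}$ for transport parameters.

\subsection{Navier--Stokes and Burgers equations}

Let $d=n=2$ and $\beta>0$, let $\Pi$ be the Leray projection, and consider
\[dX_t=\big(\theta_1\Delta X_t-\theta_2\Pi\nabla\cdot(X_t\otimes X_t)\big)dt+B\,dW_t,\qquad\Theta\subseteq(0,\infty)\times\R.\]

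\begin{proposition}
Theorem \ref{ThmMain} applies with $\nu_1=1/(1+\beta)$, $\nu_2=\nu_1/2$ and
\[J=\operatorname{diag}\Big(C_2T\theta_1^{-1-2\nu_1},\ C_1\theta_1^{-1-2\nu_2}\int_\cD\abs X^2dz\Big).\]
The same formula holds for Burgers' drift $\theta_1\partial_x^2X-\theta_2X\partial_xX$ with $d=1$, $\beta\ge0$, $\nu_1=3/(4+4\beta)$ and $\nu_2=\nu_1/3$.
\end{proposition}

\begin{proof}
On the one-dimensional range of $\Pi(\xi)$ we have $M_2(\xi)f_2'(X)=-i\xi\cdot X$. This gives Assumption \ref{Ass}(e) and, by \eqref{EqConst}, the formula for $J$.

For Assumption \ref{Ass}(d) it suffices to bound the local continuous solution in terms of $\norm{Z^\theta}_\infty$, where $Z^\theta$ solves the linear equation. The energy estimate for $u=X-Z^\theta$ reads
\[\tfrac d{dt}\norm u_H^2+\theta_1\norm{\nabla u}_{L^2(\T^d)}^2\lesssim\norm{Z^\theta}_\infty^2\norm u_H^2+\norm{Z^\theta}_\infty^4.\]
With Ladyzhenskaya's inequality it bounds $X$ in $L^4(\cD)$. The kernel of $e^{t\theta_1\Delta}\Pi\nabla$ is $\mathcal O(\abs z^{-d-1})$. For $d\le2$, the parabolic Hardy--Littlewood--Sobolev inequality thus bounds the nonlinear Duhamel term in $L^{10}$ by $C\norm X_{L^4}\norm X_{L^{10}}$. Splitting $[0,T]$ into intervals on which $\norm X_{L^4}$ is small gives a bound in $L^{10}(\cD)$. As the kernel lies in $L^{5/4}$, a bound in $L^\infty(\cD)$ follows. All constants are uniform on $\Theta$.
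\end{proof}

\appendix

\section{Notation}

We write $a\lesssim b$ for $a\le Cb$, and $a\thicksim b$ if also $b\lesssim a$. Constants do not depend on $\eps$ or $\theta$. Unmarked norms and scalar products are those of $L^2(\cD)$ for functions and of $L^2(\mu)$ for symbols. For operators, $\norm\cdot$ is the operator norm. We put $\Re c=(c+c^*)/2$ for matrices and operators. Functions on $\cD$ are extended by zero before convolution and restricted afterwards.

For $z=(t,x)$ let $\abs z=\abs t^{1/2}+\abs x$. The H\"older seminorms $[\cdot]_\sigma$ and the norms of $C^{2\sigma}$ refer to this distance. For a white noise $r$, the symbol $\int\scapro\cdot{dr}$ denotes the It\^o integral with respect to its time integral.

\section{Further proofs}

\subsection{Proof of Lemma \ref{LemReg}}\label{AppReg}

\emph{H\"older continuity.} We compare $X$ with solutions of the unforced equation; see \citet{OW19} for related estimates. Let $\tilde Z=Z+\sum_{m_i<2}\theta_iSM_if_i(X)$, and extend $X$ and $\tilde Z$ by zero to $t\in[-1,0]$. These $f_i$ are bounded and $\alpha>0$. So $\norm{\tilde Z}_{C^\varsigma}$ has bounded moments for some $\varsigma>0$. Each component of $X$ solves a scalar equation $X=\tilde Z+S\Delta_0F_\theta^0(X)$, whose solution map is Lipschitz in $L^2$.

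Let $\mathcal Q_\varrho$ be a backward parabolic cylinder of radius $\varrho\le1/4$ with vertex $z_0\in\cD$. Replace $\tilde Z$ on $\mathcal Q_\varrho$ by $\tilde Z(z_0)$, and let $\bar X$ be the corresponding solution. Then $\norm{X-\bar X}\lesssim\varrho^\varsigma\abs{\mathcal Q_\varrho}^{1/2}\norm{\tilde Z}_{C^\varsigma}$.

Approximate the modified forcing in $L^2$ by smooth functions that are constant on $\mathcal Q_\varrho$. For these, translation invariance of the solution map gives $\nabla\bar X\in L^2$, and $\partial_t\bar X=\nabla\cdot(a_\theta(\bar X)\nabla\bar X)$ holds weakly on $\mathcal Q_\varrho$. Write $\operatorname{osc}$ for the root mean square deviation from the mean over a cylinder. The De Giorgi--Nash--Moser theorem \citep[Chapter VI]{Li96} gives $\operatorname{osc}(\bar X,\delta\varrho)\le C\delta^{\varsigma'}\operatorname{osc}(\bar X,\varrho)$ for $\delta<1$, where $C$ and $\varsigma'>0$ depend only on $d,\underline a,\bar a$. This estimate survives the $L^2$-limit. Hence
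\[\operatorname{osc}(X,\delta\varrho)\le C\delta^{\varsigma'}\operatorname{osc}(X,\varrho)+C_\delta\varrho^\varsigma\norm{\tilde Z}_{C^\varsigma}.\]
Iteration with a small $\delta$ and Campanato's criterion give $\norm X_{C^{2\sigma}}\lesssim\norm{\tilde Z}_{C^\varsigma}$ for $2\sigma<\varsigma\wedge\varsigma'$.

\emph{Linearisation.} We use the argument of \citet{Bo81} and \citet{Me81}. Let $X=\sum_{j\ge0}X_j$ be a spatial Littlewood--Paley decomposition, and put $\abs X_\varsigma=\sup_j2^{j\varsigma}\norm{X_j}$ for $\varsigma>0$. Telescoping gives
\[f(X)=f(0)+\sum_j\mathsf f_jX_j,\qquad\mathsf f_j=\int_0^1f'\Big(\sum_{i<j}X_i+tX_j\Big)dt.\]
Up to factors polynomial in $\norm X_{C^{2\sigma}}$, we have $\norm{\mathsf f_j-f'(X)}_\infty\lesssim2^{-2\sigma j}$ and $\norm{\nabla^l\mathsf f_j}_\infty\lesssim2^{(l-2\sigma)j}$ for $l\ge1$.

Consider $\psi_\lambda(\mathsf f_jX_j)-f'(X)\psi_\lambda X_j$. For $2^j\ll\lambda$ only frequencies of $\mathsf f_j$ of order $\lambda$ contribute, which gives the bound $(2^j/\lambda)^l2^{-2\sigma j}\norm{X_j}$. For $2^j\gtrsim\lambda$, replacing $\mathsf f_j$ by $f'(X)$ and commuting gives the bound $\lambda^{-2\sigma}\norm{X_j}$. Summing with $l>\varsigma+2\sigma$, we obtain
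\begin{equation}\label{EqPara}
\norm{\psi_\lambda f(X)-f'(X)\psi_\lambda X}\lesssim(1+\norm X_{C^{2\sigma}})^C\lambda^{-\varsigma-2\sigma}\abs X_\varsigma.
\end{equation}

Apply $\psi_\lambda$ to \eqref{EqMild}, use \eqref{EqPara} and invert the linearised contraction. This bounds $\norm{\psi_\lambda X}$ by a multiple of $\norm{\psi_\lambda Z}$ plus the right-hand side of \eqref{EqPara}. The Gaussian term satisfies $\E\norm{\psi_\lambda Z}^2\lesssim\lambda^{d-2-4\beta}=\lambda^{-2\alpha}$. Starting from $\varsigma=2\sigma$, finitely many iterations show that $\abs X_\varsigma$ has bounded moments for every $\varsigma<\alpha$. The choice $\varsigma=\alpha-\sigma$ proves the two remaining claims.\qed

\subsection{Proof of Lemma \ref{LemKernel}}\label{AppKernel}

Consider an entry of $G$ of order $m$. Its Fourier multiplier at $(\omega/\ell^2,\xi/\ell)$, for $\xi\ne0$, is the corresponding entry of
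\begin{equation}\label{EqGhat}
M(\xi)\int_0^\infty\chi\big(t(\ell^2+\abs\xi^2)^{-\beta}\big)e^{-(i\omega+\bar a\abs\xi^2)t}\,dt,
\end{equation}
where $M(\xi)$ has entries $-\bar a\abs\xi^2$ and $M_i(\xi)$. For $G^0$ its modulus is at most one. On constants in space, an entry has norm $\mathcal O(\eps\ell^{m-2})$, and $G^0$ vanishes.

Decompose the rest smoothly into blocks $\abs\xi\thicksim2^j\gtrsim\ell$, and put
\[t_j=2^{2\beta j}\wedge2^{-2j},\qquad\mu_j=2^{mj}t_j\le1.\]
Substitute $t=t_jt'$ in \eqref{EqGhat} and integrate by parts once. In the variables $(t_j\omega,2^{-j}\xi)$, every derivative of the $j$th block is then $\mathcal O(\mu_j(1+\abs{t_j\omega})^{-1})$. So all its Sobolev norms are $\mathcal O(\mu_j)$. By Plancherel's theorem and the Cauchy--Schwarz inequality, its kernel $\mathsf k_j$ in the original variables satisfies
\begin{equation}\label{EqBlock}
\int\abs{\mathsf k_j(z)}\,(1+2^j\abs z/\ell)\,dz\lesssim\mu_j.
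\end{equation}
Periodisation preserves this bound. For the power $(G^0)^l$ the same argument gives $l^C\mu_j$, since the multiplier has modulus at most one. With $\chi'$ or $\chi''$ in place of $\chi$, the bound also holds. It then decays faster than any power of $2^{-j}$ as $j\to\infty$, because the integral is restricted to $t\gtrsim1$.

(a) The operator bounds follow from the multiplier bounds. By Lemma \ref{LemReg}, the $j$th block of $\gamma^{-1}\cG e_i(X)$ is $\mathcal O(\mu_j2^{-j\alpha})$ in all moments. This is summable over $j\in\mathbb Z$, since $\alpha>0$ and $m_i+2\beta-\alpha=m_i-1+d/2>0$. The zero frequency contributes $\mathcal O(v_i)$.

(b) The norm of $\cC$ is uniformly equivalent to $\norm u_\infty+\sup_{j\ge0}2^{j\sigma}\norm{u_j}_\infty$, where $u_j$ is the block of $u$ at frequency $2^j/\ell$. By \eqref{EqBlock}, $G$, $G_1$ and their adjoints have norm $\mathcal O(\log(1/\ell))$ on $\cC$, and $(G^0)^l$ and its adjoint have norm $\mathcal O(l^C)$. The norm of $P$ is at most the Lebesgue constant $\mathcal O(\log^d(R/\ell))$.

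For $\eps G_1^*B^{-1}(\partial_t-\Delta_0)$, integrate by parts in time, using $\chi'(0)=0$. This gives a convolution with $\chi''$ in place of $\chi'$, a multiple of $\eps B^{-1}\Delta_0G_1^*$, and the boundary term
\[\eps B^{-1}\chi'((T-t)B/\eps)e^{(T-t)\Delta_0}M^*u(T).\]
The blocks of all three are bounded for $j<0$ and decay rapidly for $j\ge0$, so the same bound applies.

Finally, the $j$th block of $F^0_\theta(x)$ is $\mathcal O((\ell2^{-j})^{2\sigma}\norm x_{C^{2\sigma}})$, and $\mu_j\le1\wedge2^{2j}$ for $m=2$. The other entries of $F_\theta$ carry the factor $\ell^{2-m_i}$. This gives the bound on $\cG F_\theta(x)$.

(c) Put $q=(F_\theta^0)'(x)$. By (b), $GF_\theta'(x)=G^0q+o(1)$ as operators on $\cC$. By \eqref{EqBlock}, the commutator $[G^0,q]$ has norm at most $C[q]_\sigma\sum_j\mu_j(\ell2^{-j})^\sigma\lesssim\ell^\sigma[q]_\sigma$ on $L^\infty$. For a spatial increment $\delta_y$ we have
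\[\delta_y[G^0,q]u=[G^0,q(\cdot+y)]\delta_yu+[G^0,\delta_yq]u,\qquad[\delta_yq]_\sigma\le2\abs y^\sigma[q]_{2\sigma}.\]
So its norm on $\cC$ is $\mathcal O(\ell^\sigma\norm q_{C^{2\sigma}})=o(1)$. For fixed $l$ it follows that
\[\norm{(GF_\theta'(x))^l}_{\cC\to\cC}\le\norm{(G^0)^l}_{\cC\to\cC}\norm{q^l}_\cC+o(1)\le Cl^C\kappa^l+o(1).\]
This is less than $1/2$ for a suitable $l$, so the Neumann series converges uniformly. The argument for $F_\theta'(x)^*G^*$ is the same.

(d) By Plancherel's theorem, the Gaussian field $\cG_P^*r$ has pointwise variance at most $CN\sum_j\mu_j^22^{jd}/t_j+CN$. The sum is cut off at $2^j\thicksim R$ for $PG$, and its terms gain rapid decay for $G_1$. The variance is therefore at most $C_RN$. The same holds after applying $\ell\nabla$. Both fields are H\"older continuous in quadratic mean, with constants polynomial in $1/\ell$. Dudley's entropy bound gives suprema of order $\sqrt{N\log(1/\ell)}$. As $\eps\sqrt N=\ell^\alpha$, (d) follows.\qed

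\end{document}
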